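# On the Limits of Robustness of Decision Tree Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often wrong. Decision trees are thought to cope well with this, because symmetric label noise multiplies every Gini gain by the same constant. This paper shows how far that argument can be taken. When the best split need not be unique, the misclassification impurity is the only noise-tolerant impurity. For it, noise of rate $\eta$ is asymptotically equivalent to shrinking the sample by the factor $(1-2\eta)^2$. For the Gini impurity and the twoing rule, performance at one noise rate says nothing about performance at another. Given any two disjoint compact sets of noise rates, we construct a function of a fixed number of independent bits, hidden among $d$ irrelevant bits. At rates in the first set, the tree learns it from $O(\log d)$ samples. At rates in the second, its error is near $1/2$ up to $2^{(1-\epsilon)d}$ samples, however it is pruned. The exponent is optimal.

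## 1 Introduction

A decision tree is usually grown from the root downwards, by choosing at each node the split that most reduces an impurity. Since training labels may be incorrect, one would like to know whether a problem that this method solves with clean labels is still solved with noisy labels, and how many more samples are needed.

Ghosh, Manwani and Sastry (2016) showed that symmetric noise preserves the population ranking of splits under the Gini, misclassification and twoing criteria, though not under entropy. They concluded that large samples give the same tree with and without noise. They assumed a unique best split at every node and suggested a fixed tie-breaking rule otherwise. Their sample bound for comparing two splits is of order $\rho^{-2}(1-2\eta)^{-2}$, where $\rho$ is the difference between the gains. This suggests that noise costs only a factor $(1-2\eta)^{-2}$.

Later, Wilton and Ye (2024) proved robustness properties of leaf labels and early stopping for losses that induce the misclassification impurity. Blanc et al. (2022) proved tolerance to adversarial noise under a weak learning assumption. They also gave an exponential lower bound, in which an adversary erases all the gains. Symmetric noise cannot do this. Tan, Klusowski and Balasubramanian (2024) showed that CART on uniform bits needs $\exp(\Omega(d))$ samples for sparse regression functions without the merged-staircase property, and $O(\log d)$ samples for generic ones with it. Symmetric noise only rescales the regression function, so their dichotomy does not distinguish between noise rates.

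In this paper we prove three results.

- The misclassification impurity needs neither uniqueness nor a gap $\rho$. The asymptotic cost of noise is exactly the factor $(1-2\eta)^{-2}$ (Theorem 2).
- No other impurity is noise-tolerant (Theorem 3).
- For Gini and twoing, any fixed positive noise rate can raise the sample complexity from $O(\log d)$ to $2^{(1-\epsilon)d}$. Noise can also lower it by as much, and the two behaviours can alternate in any prescribed finite pattern as $\eta$ grows (Theorem 4).

The mechanism is that noise preserves ties between population gains but changes the sampling fluctuations that resolve them.

Some ingredients come from earlier work. Zhou, Zhou and Hooker (2018) derived a central limit theorem for differences of Gini gains. Durst, Fröhlich and Behr (2026) showed, for a response independent of the features, how the joint law of competing gains biases the choice of split. We also use the staircase functions of Abbe et al. (2021) and adapt the coupling argument of Tan et al. (2024).

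## 2 Label Noise and Decision Tree Robustness

### 2.1 Label Noise

A problem consists of a finite feature space $\mathcal X$, a distribution of $(\mathbf x,y)$ on $\mathcal X\times\{\pm1\}$, and a finite family $\mathcal F$ of binary split rules. The learner receives $n$ iid samples in which each label is flipped independently with probability $\eta\in[0,1/2)$. We write $\tilde y$ for the noisy label and put $\lambda=1-2\eta$, so that $E[\tilde y\mid \mathbf x]=\lambda E[y\mid\mathbf x]$. Errors are always measured against noise-free labels.

### 2.2 Criteria for Learning Split Rules

An impurity is a continuous, concave, non-constant function $G$ on $[0,1]$ with $G(p)=G(1-p)$. We express it in terms of the mean label $\mu$ by
$$\psi(\mu)=\frac{G(1/2)-G((1+\mu)/2)}{G(1/2)-G(1)}.$$
Then $\psi$ is even and convex, with $\psi(0)=0$ and $\psi(1)=1$. Up to a constant factor, a split that sends a fraction $a$ of a node to the left has gain
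$$a\psi(\mu_l)+(1-a)\psi(\mu_r)-\psi(\mu).$$
Misclassification corresponds to $\psi=|\mu|$ and Gini to $\psi=\mu^2$. The Gini gain is the square of the **score**
$$\sqrt{a(1-a)}\,|\mu_l-\mu_r|.$$
For two classes the twoing criterion is proportional to the Gini gain, so our statements about Gini cover twoing too.

A rule is admissible at a node if both children receive training points. At each node of depth less than a limit $D$, the algorithm applies the admissible rule of largest empirical gain, if there is one. Empirical ties are broken by a uniformly random ordering of $\mathcal F$ that is fixed in advance. Leaves are labelled by majority vote, with ties going to $+1$. The case $D=\infty$ gives the **fully grown** tree. Stopping at pure nodes would not change the classifier.

### 2.3 Noise Tolerance

We use the large-sample form of Definition 2 of Ghosh et al. (2016).

**Definition 1.** An impurity is *noise-tolerant* if, for every problem, depth limit and $\eta<1/2$, the expected errors of the trees learnt from $n$ noisy samples and from $n$ noise-free samples differ by $o(1)$ as $n\to\infty$.

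## 3 Theoretical Results

### 3.1 Robustness of the Misclassification Impurity

**Theorem 2.** Use the misclassification impurity, and fix $\mathcal F$, $D$ and the distribution of $\mathbf x$. Compare the tree learnt from $\lceil n/\lambda^2\rceil$ noisy samples with the tree learnt from $n$ noise-free samples. As $n\to\infty$, the total variation distance between their laws tends to $0$, uniformly over $\eta<1/2$ and over all laws of $y$ given $\mathbf x$. Moreover, this impurity is noise-tolerant.

**Proof.** We may assume that every point of $\mathcal X$ has positive mass. With probability tending to one, every point occurs in the sample, and then admissibility does not depend on the sample.

Put $S(\varphi)=\sum_i\tilde y_i\varphi(\mathbf x_i)$. At a node $v$ the algorithm maximizes $|S(1_{v_l})|+|S(1_{v_r})|$, and it labels a leaf $v$ by the sign of $S(1_v)$. Let $\Phi$ be the finite set of nonzero functions $\mathcal X\to\{-2,\dots,2\}$. The tree is then determined by the ordering of $\mathcal F$ and the signs of $S(\varphi)$, $\varphi\in\Phi$.

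Suppose the distance stays away from $0$ along some sequence of sample sizes, label laws and noise rates. Pass to a subsequence on which
$$\sqrt n\,E[y\varphi]\to\kappa_\varphi\in[-\infty,\infty]\qquad\text{for every }\varphi\in\Phi.$$
With $n'=\lceil n/\lambda^2\rceil$ noisy samples, $S(\varphi)/\sqrt{n'}$ has variance at most $4$ and mean tending to $\kappa_\varphi$. If $\kappa_\varphi$ is infinite, the sign of $S(\varphi)$ converges to that of $\kappa_\varphi$.

For the other $\varphi$ we have $E[y\varphi]\to0$. Their covariances $E[\varphi\varphi']-\lambda^2E[y\varphi]E[y\varphi']$ therefore tend to $E[\varphi\varphi']$. By Lindeberg's theorem these statistics have a joint Gaussian limit, and each coordinate has positive variance.

So the sign vector has a limit law that depends only on $(\kappa_\varphi)$ and the distribution of $\mathbf x$. The same argument with $\lambda=1$ gives the same limit, which is a contradiction.

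For a fixed label law and a fixed $\eta$, each limiting mean is $0$ or $\pm\infty$ according to the sign of $E[y\varphi]$. The limit laws therefore also agree at equal sample sizes, which gives noise tolerance. ∎

### 3.2 Non-Robustness of All Other Impurities

**Theorem 3.** If an impurity is noise-tolerant, then $\psi(\mu)=|\mu|$. This holds even if tolerance is required only for trees of depth one with at most three split rules.

**Proof.** Let $y$ be balanced. For $s,t\in(0,1]$, a feature of *type* $(s,t)$ is a mean-zero variable $\mu\in\{s,-t\}$ with $E[y\mid\mu]=\mu$. Different features are taken to be conditionally independent given $y$. Under noise, such a feature has population gain
$$g_\lambda(s,t)=\frac{t\,\psi(\lambda s)+s\,\psi(\lambda t)}{s+t}.$$
The tree that splits on it has limiting error $(1-E|\mu|)/2$ at every noise rate.

• **$\psi$ is strictly increasing on $[0,1]$.** Otherwise, by convexity, $\psi$ vanishes on some interval $[-x_0,x_0]$ with $x_0>0$. Take features of types $(1,1)$ and $(\frac12,\frac12)$. Without noise the first is chosen in the limit. For $\lambda<x_0$, both empirical gains are zero with probability tending to one, so the second is chosen half the time. This contradicts tolerance.

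• **$\psi$ is a power.** This step follows the classical characterization of homogeneous means (Hardy, Littlewood and Pólya, 1952, Chapter III). For $s\ne t$, define $m\in(0,1)$ by $\psi(m)=g_1(s,t)$.

Suppose $\psi(\lambda m)\ne g_\lambda(s,t)$. Then for all $m'$ in an interval on one side of $m$, noise strictly reverses the ranking of the types $(s,t)$ and $(m',m')$. Their errors differ for all but at most one such $m'$, which contradicts tolerance. Hence $\psi(\lambda m)=g_\lambda(s,t)$.

It follows that every chord of $\Psi(x)=\psi(\lambda\psi^{-1}(x))$ over $(0,1]$ meets the graph at an interior point. A continuous function with this property is affine. Otherwise, a maximal interval on which it differs from some chord would violate the property. Thus $\psi(\lambda x)=\psi(\lambda)\psi(x)$ for $\lambda,x\in(0,1]$. Continuity and convexity give $\psi(\mu)=|\mu|^p$ with $p\ge1$.

• **The power is one.** Suppose $p>1$. Let $\mu_3$ have type $(1,\frac14)$, and let $\mu_1,\mu_2$ have type $(m,m)$, where $m^p=E|\mu_3|^p$. The three population gains are equal at every noise rate. Since $E|\mu_3|<m$, feature 3 has strictly larger error than the other two.

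Put $P_i=\operatorname{sgn}(\mu_i)|\mu_i|^{p-1}$ and $Q_i=|\mu_i|^p$. By the delta method, differences of empirical gains agree, up to $o_P(n^{-1/2})$, with differences of the sample means of $\lambda^{p-1}I_i$, where
$$I_i=pP_i\tilde y-(p-1)\lambda Q_i.$$
The $I_i$ have equal means. Let $V_{ij}=E(I_i-I_j)^2$. Since $Q_1=Q_2=m^p$, the value $V_{12}=p^2E(P_1-P_2)^2$ is positive and does not depend on $\lambda$.

The variable $yP_1$ is independent of $\mu_3$, and $E[yP_3\mid\mu_3]=Q_3$. Hence $E[y(P_3-P_1)(Q_3-Q_1)]=\operatorname{Var}Q_3$, and
$$V_{13}=V_{23}=p^2E(P_3-P_1)^2-\lambda^2(p^2-1)\operatorname{Var}Q_3.$$
This is positive because $V_{12}\le4V_{13}$. By the Gaussian orthant formula, feature 3 is chosen with limiting probability
$$\frac14+\frac1{2\pi}\arcsin\Big(1-\frac{V_{12}}{2V_{13}}\Big).\tag{1}$$
This probability increases strictly with $\eta$, and so does the limiting error. This contradicts tolerance. ∎

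### 3.3 Sample Complexity of Gini Trees under Noise

The effect in (1) is small. We now show that it can decide whether the tree learns at all.

**Theorem 4.** Let $A$ and $B$ be disjoint nonempty compact subsets of $[0,1/2)$, and let $0<\epsilon<1/2$. There are constants $C$ and $D$, a product distribution on $D$ bits, and a Boolean function $h$ of these bits with the following property.

Append $d$ independent fair bits, let $y=h(\mathbf x)$, and grow the tree with the Gini impurity and coordinate splits. For each $\eta\in A\cup B$ and all sufficiently large $d$:

**(a)** If $\eta\in A$, the tree with depth limit $D$ has expected error at most $\epsilon$ for every $n\ge C\ln d$. If this $\eta$ is $0$, the same holds for the fully grown tree.

**(b)** If $\eta\in B$, the tree with depth limit $D$ has expected error at least $1/2-\epsilon$ for every $n$.

**(c)** If $\eta\in B$ and $n\le2^{(1-\epsilon)d}$, the expected error is at least $1/2-\epsilon$ for every way of pruning the fully grown tree and labelling its leaves, even one that knows $h$.

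**(d)** The fully grown tree has expected error at most $\epsilon$ for every $n\ge C2^d$.

With $A=\{0\}$ and $B=\{\eta\}$, an arbitrarily small fixed noise rate destroys learning. With $A$ and $B$ exchanged, noise makes learning possible. Part (c) covers every stopping rule, and part (d) shows that its exponent is optimal. The failure is due to greedy growth: minimizing the training error over trees of depth $D$ needs only $O(\log d)$ samples at each of these rates (Angluin and Laird, 1988).

In the construction, the label is nearly a parity of $k$ bits, and a weak staircase can lead the tree to those bits. Blocks of rare bits, called probes, are tied at the root, and the noise rate determines which block wins. The winning block then sends the tree to a switch that either protects the staircase or removes it.

### 3.4 The Construction

We prove the theorem with $3\epsilon$ in place of $\epsilon$ in the error bounds, which suffices. Parameters are chosen in the order listed, and none depends on $d$.

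• **Blocks.** Let $A'$ and $B'$ be the images of $A$ and $B$ under $\eta\mapsto\lambda^2$, and let $\Delta>0$ be the distance between them. Choose finite $\Delta/2$-nets $\{\nu_t\}_{t\in T_A}\subseteq A'$ and $\{\nu_t\}_{t\in T_B}\subseteq B'$. For $t\in T=T_A\sqcup T_B$, put
$$\gamma_t=\frac34\Big(1-\frac{\nu_t^2}{K^2}\Big),\qquad\theta_t=\sqrt{\frac8{3(K+\nu_t)}},$$
where $K\ge3$ is so large that $\sum_t\theta_t<\epsilon/3$. Then $\gamma_t\in[2/3,3/4]$, and
$$\ell_t(\nu):=\gamma_t\Big(1-\frac34\theta_t^2\nu\Big)=\frac3{4K^2}\Big[(K-\nu)^2-(\nu-\nu_t)^2\Big].\tag{2}$$
So $\ell_t(\nu)$ is largest when $\nu_t$ is nearest to $\nu$. Let $c=\min_t\theta_t$.

• **Probes.** Let $M$ be large and put $\beta=M^{-1/2}$. Block $t$ has $m_t=\lceil M^{\gamma_t}\rceil$ probes. Each is a Bernoulli$(\alpha_t)$ bit, where
$$\theta_t\sqrt{\alpha_t(1-\alpha_t)}\,(1-\alpha_t)^{m_t-1}=\beta.\tag{3}$$
Since $m_t=o(M)$, the intermediate value theorem gives a solution with $\theta_t^2M\alpha_t\in[1/2,2]$.

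Let $w_t$ be the OR of block $t$, and put $\tau_t=Ew_t$ and $\bar w_t=w_t-\tau_t$. Then $\tau_t=\Theta(M^{\gamma_t-1})$, so $\tau_t\to0$ and $\tau_t/\beta\to\infty$. Fix $M$ so large that Lemma 5 below holds and
$$\beta\le1/6,\qquad\tau_t\le1/2,\qquad c\epsilon^2\tau_t>\beta\quad\text{for all }t.\tag{4}$$

• **Parity bits.** Let $p_0$ be the smallest probability of an assignment to the probes, and put
$$C_1=\frac{288}{p_0\beta^2\min B'}.$$
Choose $\delta\in(0,1/2)$ with binary entropy $H(\delta)<\epsilon$. Then choose an integer $k>2C_1$ with $k(1-\delta)^{k-1}<\epsilon$. Let $z_1,\dots,z_k$ be fair $\pm1$ bits, and put $\chi_j=z_1\cdots z_j$ and $c_j=\beta\epsilon^{k-j}$.

• **Switches.** Let $u_A$ and $u_B$ be Bernoulli$(\epsilon)$ bits. Define
$$
\begin{aligned}
F={}&\sum_{t\in T}\theta_t\bar w_t+c\,(u_A-\epsilon)\sum_{t\in T_A}\bar w_t+c\,u_A(u_B-\epsilon)\sum_{t\in T_B}\bar w_t\\
&+u_B\sum_{j=1}^{k-1}c_j\chi_j+(1-\epsilon)\chi_k.
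\end{aligned}\tag{5}
$$
The first term, the next two together, and the fourth are each less than $\epsilon/3$ in absolute value. Hence $|F|<1$.

• **Deterministic labels.** Fix $\zeta>0$ with $2\sqrt\zeta<\epsilon c_1$. Choose $1=q_0>q_1>\dots>q_L>0$ so that $q_l/q_{l-1}\ge1-\zeta$ and every value of $(1-F)/2$ occurs in the list. Add bits $r_1,\dots,r_L$ with $\Pr[r_l=0]=q_l/q_{l-1}$.

When $(1-F)/2=q_l$, let $h=-1$ if $r_1=\dots=r_l=0$, and let $h=+1$ otherwise. Averaging $h$ over the bits $r_l$ gives $F$. Also, $h$ is nondecreasing in $F$ and in each $r_l$, and each $r_l$ has score at most $2\sqrt\zeta<\epsilon c_1$ at every node.

All these bits are independent. We call them the relevant bits and let $D$ be their number. Since $E[F\chi_k]=1-\epsilon$,
$$\Pr[y\ne\chi_k]=\epsilon/2.\tag{6}$$

### 3.5 Analysis of the Construction

We use four lemmas, which are proved in the Appendix. Scores refer to the noise-free population unless they are called empirical. Terms written $o(1)$ tend to zero as $d\to\infty$, uniformly over the stated range of $n$.

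**Lemma 5.** If $M$ is large enough, the following holds for every $\eta\in A$. With probability whose lower limit as $n\to\infty$ is at least $1-\epsilon$, all probes of largest empirical gain at the root lie in blocks of $T_A$. The same holds with $B$ in place of $A$.

This lemma depends only on the joint law of the probes and the label. That law is determined by $E[y\mid\text{probes}]=\sum_t\theta_t\bar w_t$, so $M$ can indeed be fixed before $k$.

Call a path from the root *greedy* if each of its splits maximizes the score and it stops when all scores vanish. Such a path uses only relevant bits, so its length is at most $D$.

**Lemma 6.**

(i) The maximizers of the score at the root are exactly the probes. A greedy path that starts in block $t$ splits only on that block until it splits on a switch. It eventually does so, and the switch is $u_A$ if $t\in T_A$ and $u_B$ if $t\in T_B$. Up to and including that split, the largest score is at least $\beta$.

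(ii) A greedy path that starts in a block of $T_A$ and takes the branch $u_A=0$ ends at a node on which $h$ is constant.

**Lemma 7.** Let $v$ be a subcube defined by fixing relevant bits. Suppose it has mass at least $p$ and largest score at least $\kappa>0$. If $n\ge288\ln d/(p\lambda^2\kappa^2)$, then with probability $1-o(1)$ the split chosen from the training points in $v$ maximizes the score.

There are $N=d+k$ *fair bits*, namely the $z_j$ and the irrelevant bits. Let $X$ be an independent test point. Let $W$ be the event that the path of $X$ in the fully grown tree splits on all of $z_1,\dots,z_k$ within its first $(1-\delta)N$ splits on fair bits.

**Lemma 8.** If $\eta\in B$, then $\Pr[W]\le3\epsilon+o(1)$ for all $n\ge1$.

**Proof of Theorem 4.**

(a) Apply Lemma 7 to the finitely many subcubes that are defined by relevant bits and have a positive score. By Lemmas 5 and 6, with probability at least $1-\epsilon-o(1)$, every point with $u_A=0$ reaches a node of depth at most $D$ on which $h$ is constant. If $\eta=0$, all leaves below such a node are correct, whatever their depth.

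For general $\eta$, at most $(2(d+D)+1)^D$ subcubes have depth at most $D$. Each has mass at least some $p_1>0$ that does not depend on $d$. If $h$ is constant on one of them, Hoeffding's inequality bounds the probability of a wrong or tied vote there by $\exp(-n\lambda^2p_1^2/2)$. For $C$ large, all these votes are correct with probability $1-o(1)$. Since $\Pr[u_A=1]=\epsilon$, the expected error is at most $2\epsilon+o(1)$.

(b) If some $z_j$ is free at a leaf, then $\chi_k$ is balanced on that leaf. For large $d$ we have $D\le(1-\delta)N$, so the leaf of $X$ can fix every $z_j$ only on the event $W$. By Lemma 8 and (6), the expected error is at least
$$\tfrac12\big(1-3\epsilon-o(1)\big)-\tfrac\epsilon2=\tfrac12-2\epsilon-o(1).$$

(c) The leaf of $X$ in the fully grown tree contains a training point, which agrees with $X$ on every coordinate of the path. The probability that some training point agrees with $X$ on more than $(1-\delta)N$ fair bits is at most $n2^{-(1-H(\delta))N}=o(1)$. Outside this event and $W$, some $z_j$ is free at every node of the path. The bound in (b) therefore holds for every pruning and labelling.

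(d) All training points in a leaf of the fully grown tree have the same feature vector. Each $\mathbf x$ has mass at least $p_12^{-d}$. Let $n_{\mathbf x}$ be the number of times it occurs in the sample. By Hoeffding's inequality, it is misclassified with probability at most
$$E\,e^{-\lambda^2n_{\mathbf x}/2}\le\exp\big(-np_12^{-d}(1-e^{-\lambda^2/2})\big).$$
This is at most $\epsilon$ for $n\ge C2^d$ and $C$ large. ∎

**Remark 9 (Exact ties are not needed for the separation).** Perturb the joint distribution by at most $\epsilon2^{-d-1}$ in total variation. For $n\le2^d$, each expected error in Theorem 4 changes by at most $\epsilon$.

At any subcube, the difference between the gains of two free coordinates is a nonzero rational function of the joint probabilities. So almost every perturbation has no ties at any node, although it need not keep independent features or deterministic labels. Part (c), and part (a) for $n\le2^d$, therefore hold with $2\epsilon$ in the error bounds even under the uniqueness assumption of Ghosh et al. (2016).

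## 4 Numerical Illustration

Consider the three-feature example of Theorem 3 with the Gini impurity. Here $m=1/2$, $V_{12}=3/2$ and $V_{13}=3/2-27\lambda^2/64$. Features 1 and 2 have error $0.25$, and feature 3 has error $0.30$. Formula (1) gives the following large-sample limits.

| $\eta$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Probability of choosing feature 3 | 0.299 | 0.314 | 0.323 | 0.329 | 0.332 |
| Expected error | 0.2650 | 0.2657 | 0.2662 | 0.2665 | 0.2666 |

Empirical ties have vanishing probability here, so no tie-breaking rule changes these values. Theorem 4 amplifies the same effect by using many tied features.

## 5 Conclusion

Preserving the population ranking of splits does not make tree learning robust. The uniqueness assumption in the existing analysis can be removed for exactly one impurity, misclassification. For Gini and twoing, the noise rate can move the sample complexity between logarithmic and essentially the largest possible, even with independent features and deterministic labels.

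These are worst-case results, and the constants in Theorem 4 are very large. Our construction uses biased bits and a single tree. Whether the same separation holds for uniform bits, or for random forests, remains open.

## Appendix A. Sample Complexity Bounds

**Proof of Lemma 5.** Put $\nu=\lambda^2$. For a probe $b_i$ in block $t$, let $\phi_i=(b_i-\alpha_t)/\sqrt{\alpha_t(1-\alpha_t)}$. Its empirical gain at the root is $\hat\Gamma_i^2$, where
$$\hat\Gamma_i=\widehat{\operatorname{Cov}}(\tilde y,\phi_i)\big/\widehat{\operatorname{Var}}(\phi_i)^{1/2}.$$
We have $E\tilde y=0$ and, by (3), $E[\tilde y\phi_i]=\lambda\beta>0$. So all the $\hat\Gamma_i$ are positive with probability tending to one.

Fix $M$ and let $n\to\infty$. By the delta method, the vector with coordinates $\sqrt n(\hat\Gamma_i-\lambda\beta)$ converges to a centred Gaussian vector $Z$. Its covariance is that of
$$J_i=\tilde y\phi_i-\tfrac12\lambda\beta(\phi_i^2-1)=(\tilde y-\lambda e_t)\phi_i,\qquad e_t=\tfrac12\theta_t(1-2\alpha_t)(1-\alpha_t)^{m_t-1}.$$
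Here we used (3) and the identity $\phi_i^2-1=(1-2\alpha_t)\phi_i/\sqrt{\alpha_t(1-\alpha_t)}$. In particular, $\operatorname{Var}Z_i\le4$.

Let $i\ne j$ belong to block $t$. The event $b_i\ne b_j$ has probability $2\alpha_t(1-\alpha_t)$ and forces $w_t=1$. Therefore
$$
\begin{aligned}
\sigma_t^2:=\tfrac12\operatorname{Var}(Z_i-Z_j)&=E\big[(\tilde y-\lambda e_t)^2\mid b_i\ne b_j\big]\\
&=1-2\nu e_t\theta_t(1-\tau_t)+\nu e_t^2.
\end{aligned}
$$
Now let $M\to\infty$. Then $e_t\to\theta_t/2$ and $\tau_t\to0$, so $\sigma_t^2\to1-\frac34\theta_t^2\nu$ uniformly in $\nu\le1$.

Let $\bar Z_t$ be the average of $Z$ over block $t$. Its variance is at most $4$. By exchangeability, the vector $(Z_i-\bar Z_t)_i$ has the law of $\sigma_t(\xi_i-\bar\xi)_i$, where the $\xi_i$ are $m_t$ independent standard Gaussians. The maximum of $m$ such variables is $(1+o_P(1))\sqrt{2\ln m}$. Hence
$$\frac{\max_{i\in\text{block }t}Z_i}{\sqrt{2\ln M}}\to\sqrt{\ell_t(\nu)}$$
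in probability, uniformly in $\nu$.

If $\nu\in A'$, some net point of $A'$ is within $\Delta/2$ of $\nu$, while all those of $B'$ are at least $\Delta$ away. By (2),
$$\max_{t\in T_A}\ell_t(\nu)-\max_{t\in T_B}\ell_t(\nu)\ge\frac{9\Delta^2}{16K^2}.$$
Since $0<\ell_t\le1$, the square roots are also uniformly separated. So for large $M$ and every $\nu\in A'$, the maximum of $Z$ over the blocks of $T_A$ strictly exceeds its maximum over those of $T_B$ with probability at least $1-\epsilon$. This is an open condition on $Z$, so the portmanteau theorem gives the claim. The case $\nu\in B'$ is symmetric. ∎

**Proof of Lemma 6.** As long as no $r_l$ is fixed, the scores of the other bits can be computed from (5).

(i) Consider a node $v$ at which the only fixed bits are $j\ge0$ probes of block $t$. Both switches are free, so the second and third terms of (5) contribute nothing to the score of any probe. The scores are as follows.

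- Probes of other blocks have score $\beta$, by (3).
- If all the fixed probes are $0$, the free probes of block $t$ have score $\beta(1-\alpha_t)^{-j}$.
- The switch associated with $t$ has score at least $c\epsilon^2|E[\bar w_t\mid v]|$. Its score is $0$ when $j=0$.
- The other switch has score $0$.
- Every remaining bit has score at most $\epsilon c_1<\beta$.

The case $j=0$ proves the statement about the root. Now let $j\ge1$. If $w_t$ is not determined at $v$, the free probes of block $t$ have score above $\beta$. If it is determined, then $|\bar w_t|\ge\tau_t$, and the associated switch has score above $\beta$ by (4). In either case, every maximizer is a probe of block $t$ or that switch. The block is finite, so the switch is eventually chosen.

(ii) On $u_A=0$,
$$F=\sum_t\theta_t'\bar w_t+u_B\sum_{j<k}c_j\chi_j+(1-\epsilon)\chi_k,$$
where $\theta'_t\in\{\theta_t,\theta_t-c\epsilon\}$ is positive. Suppose the fixed bits are $u_A$, some probes, and $z_1,\dots,z_j$, where $0\le j<k$.

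Then $z_{j+1}$ has score at least $\epsilon c_{j+1}$. The later $z_i$ have score $0$, and each $r_l$ has score below $\epsilon c_1$. The score of $u_B$ is at most $\frac12\sum_{i=1}^jc_i<\epsilon c_{j+1}$. So the next split is on a probe or on $z_{j+1}$.

By induction the path fixes every $z_j$. From then on, $h$ is monotone in each free bit, in a fixed direction. A bit in which $h$ is monotone has score zero only if $h$ does not depend on it at that node. So the path stops only when $h$ is constant. ∎

**Proof of Lemma 7.** There are finitely many relevant bits, and $n\to\infty$. By the law of large numbers, their empirical scores at $v$ converge to $\lambda$ times their scores. Also, $v$ contains at least $np/2$ training points with probability $1-o(1)$. It remains to show that every irrelevant bit has empirical score below $\lambda\kappa/2$.

Code such a bit as $x=\pm1$, and let bars denote averages over the training points in $v$. Its empirical score is
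$$\big|\overline{x\tilde y}-\bar x\,\overline{\tilde y}\big|\Big/\sqrt{1-\bar x^2}.$$
This is below $\lambda\kappa/2$ if both $|\bar x|$ and $|\overline{x\tilde y}|$ are at most $\lambda\kappa/6$.

Given the relevant bits and the noisy labels, each of these two quantities is an average of independent fair signs. By Hoeffding's inequality, the condition fails with probability at most $4\exp(-np\lambda^2\kappa^2/144)\le4d^{-2}$. A union bound over the $d$ irrelevant bits completes the proof. ∎

**Proof of Lemma 8.**

• **The case $n<C_1\ln d$.** The tie-breaking order is uniform, so $\Pr[W]$ is unchanged if we place $z_1,\dots,z_k$ at uniformly random positions among the $N$ fair coordinates. These positions are independent of the training feature vectors, the test point and the ordering.

Given those three, the path of $X$ is determined by the $n$ labels. So there are at most $2^n$ possible paths. Each has fewer than $n$ splits, because every split removes a training point. Together they contain at most $4^n$ sets of $k$ coordinates. Since $k>2C_1$,
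$$\Pr[W]\le4^n\Big/\binom Nk\le d^{2C_1}\Big/\binom dk=o(1).$$

• **The case $n\ge C_1\ln d$.** Let $U$ be the event that $X$ has $u_B=0$ and that its path splits on $u_B$ after splitting only on probes. The nodes in Lemma 6(i) have mass at least $p_0$ and largest score at least $\beta$. By the choice of $C_1$, Lemmas 5–7 give $\Pr[U]\ge1-2\epsilon-o(1)$.

For each $j\le k$, define a reference run with the same data and the same ordering. It may use only the probes and $u_B$ until it has split on $u_B$. After that it may use every bit except $z_j$. On $U$, the true and reference paths of $X$ coincide until the true path splits on $z_j$.

Condition on $X$ having $u_B=0$. Condition also on the noisy labels, probes, switches and bits $r_l$ of all training points. The reference path of $X$ examines fair bits only at training points with $u_B=0$. By (5), the label of such a point depends on $z$ only through $\chi_k$, and $\chi_k$ is independent of $(z_i)_{i\ne j}$. So at these points the $N-1$ fair bits other than $z_j$ are still independent and uniform.

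The laws of $X$ and of the ordering are also invariant under permutations of these $N-1$ coordinates. Consider the set of fair bits used in the first $\lfloor(1-\delta)N\rfloor-1$ fair splits of the reference path. Given its size, this set is uniformly distributed, and its size is at most $(1-\delta)(N-1)$. It therefore contains all the $z_i$ with $i\ne j$ with probability at most $(1-\delta)^{k-1}$.

On $U\cap W$, this containment holds for the index $j$ of the last parity bit on the true path. A union bound over $j$ gives
$$\Pr[W]\le2\epsilon+o(1)+k(1-\delta)^{k-1}\le3\epsilon+o(1).\qquad∎$$
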